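\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\hb}{\widehat{\beta}_n}
\newcommand{\tb}{\widetilde{\beta}_n}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\title{Sharp Limits of Density Power Divergence Estimation\\ in Functional Gamma Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kalogridis (2023) proposed penalized density power divergence estimators for functional logistic regression and raised the question of extending their theory to other generalized linear models. We determine how far consistency and rates of prediction extend to gamma responses with log link and known shape $a\ge1$. We treat global minimizers on uncontaminated data, for covariates with independent bounded scores and deterministic, regular quadratic penalties. Let $\kappa$ be the tuning parameter and $d\asymp n^\gamma$, $0<\gamma<1$, the effective dimension, and let the squared bias be $O(d/n)$. If $\kappa\le a\max\{1/2,1-\gamma\}$, the squared prediction error is $\OP(d/n)$. For every larger $\kappa<a$ it is asymptotic to an explicit multiple of $\{d/(n\log^2n)\}^{a/\kappa-1}$, which is polynomially larger. For $\kappa\ge a$ the estimator is inconsistent. The rates follow from one formula that expresses the error through the number of responses below an explicit level. Applying the divergence to the logarithm of the response restores the rate $d/n$ for every $\kappa$.
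\end{abstract}

{Keywords:} Functional regression, density power divergence, gamma distribution, lower bounds

{MSC 2020:} 62R10, 62G35, 62G20

\section{Introduction}

Functional generalized linear models relate a scalar response $Y$ to a random curve $X\in\mathcal L^2([0,1])$ through the inner product $\langle X,\beta_0\rangle$. Likelihood and quasi-likelihood estimators of $\beta_0$ were studied by \citet{Cardot} and \citet{Muller}, and minimax rates by \citet{Dou}. Robust alternatives for binary responses are due to \citet{Kal} and \citet{Boente}. The estimator of \citet{Kal} is a global minimizer, over a $K_n$-dimensional space, of the density power divergence (DPD) of \citet{Basu} plus a penalty. For tuning parameters with a limit in $(0,1]$, that paper states consistency and a squared prediction error of order $K_n\log n/n$ plus two bias terms. Its last section suggests that these properties hold in other generalized linear models under suitable conditions, asks what those conditions are, and names gamma models for insurance claims as an application.

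The existing theory gives little reason to expect trouble. DPD estimators have been developed for generalized linear models of fixed dimension \citep{Ghosh}, for nonparametric models with a scalar covariate \citep{KCV} and for gamma samples \citep{Hazra}. \citet{Jana} study their breakdown point in exponential regression, and \citet{Martin} studies how their efficiency and sensitivity in that model depend on the scale of the response. The closest warning comes from parametric scale families, where very small observations can create spurious solutions for a related divergence \citep{Jones,Kuchi}. For least squares, rates are known to deteriorate under heavy-tailed errors \citep{Han} and under specially constructed bounded distributions \citep{VZ}. We know of no earlier lower bound for the rate of a DPD estimator in a functional model.

We show that the extension to gamma responses has two sharp limits. Both occur in a correctly specified model with light-tailed responses and a regular design. If $a\ge1$ is the shape and $n^\gamma$ the effective dimension, the usual rate is lost as soon as the tuning parameter $\kappa$ exceeds $a\max\{1/2,1-\gamma\}$, and consistency is lost as soon as $\kappa\ge a$. Between these values we find the prediction error together with its constant. These statements hold under assumptions (H1)--(H3) below, and those on rates require that the bias not dominate. For exponential responses, both limits fall within the range $(0,1]$ considered by \citet{Kal}.

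The cause is that the DPD loss rewards an exact fit of a response $y$ by an amount proportional to $y^{-\kappa}$. This reward has a Pareto tail of index $a/\kappa$. A functional covariate supplies enough nearly orthogonal directions for the estimator to collect the largest rewards one at a time.

Section~\ref{sec:2} defines the estimators and Section~\ref{sec:3} gives the main results. Section~\ref{sec:4} presents a remedy and Section~\ref{sec:5} discusses the scope of the results. Proofs are in the appendix.

\section{The family of estimators}\label{sec:2}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where
\begin{equation}\label{eq:model}
Y=e^{\langle X,\beta_0\rangle}\xi,\qquad \beta_0\in\mathcal L^2([0,1]),
\end{equation}
and $\xi$ is independent of $X$ with density $g(x)=a^ax^{a-1}e^{-ax}/\Gamma(a)$, $x>0$. The shape $a\ge1$ is known, and $a=1$ gives exponential regression. As in the theoretical part of \citet{Kal}, there is no intercept.

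For the densities $f_\eta(y)=e^{-\eta}g(ye^{-\eta})$ and a fixed $\kappa>0$, the DPD loss is
\[
l(y,\eta)=\int f_\eta^{1+\kappa}-\Big(1+\frac1\kappa\Big)f_\eta^\kappa(y)
=e^{-\kappa\eta}\Big\{A-\Big(1+\frac1\kappa\Big)g^\kappa(ye^{-\eta})\Big\},\qquad A=\int g^{1+\kappa}.
\]
Given a $K_n$-dimensional subspace $\Theta_n\subset\mathcal L^2([0,1])$, a nonnegative quadratic form $\J$ on $\Theta_n$ and a deterministic $\lambda_n\ge0$, the estimator is any measurable choice of
\begin{equation}\label{eq:est}
\hb\in\argmin_{\beta\in\Theta_n}\Big[\frac1n\sum_{i=1}^nl(Y_i,\langle X_i,\beta\rangle)+\lambda_n\J(\beta)\Big].
\end{equation}
Its prediction error is measured by $\pi^2(\beta,\beta_0)=\E\langle X,\beta-\beta_0\rangle^2$, where the expectation is over a new curve $X$.

The loss can be written as
\begin{equation}\label{eq:psi}
l(y,\eta)=-y^{-\kappa}\psi(ye^{-\eta}),\qquad \psi(v)=(1+1/\kappa)\{vg(v)\}^\kappa-Av^\kappa.
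\end{equation}
We have $\psi(0+)=0$ and $\psi(\infty)=-\infty$, and $\psi$ is positive somewhere because $A\le\sup g^\kappa$. Thus $\psi$ attains a maximum $\psi_*>0$ at some $v_*>0$. The least possible loss of the $i$th observation is $-W_i$, where
\[
W_i=\psi_*Y_i^{-\kappa}.
\]
We shall also need the constants
\begin{gather*}
\alpha=\frac a\kappa,\qquad c_W=\frac{\psi_*^\alpha a^a}{\Gamma(a+1)}\,\E e^{-a\langle X,\beta_0\rangle},\\
m_0=\frac{A(a+a\kappa-\kappa+\kappa^2)}{2(1+\kappa)},\qquad m=m_0\,\E e^{-\kappa\langle X,\beta_0\rangle}.
\end{gather*}
The first two describe the tail of $W_i$ and the last two the curvature of the expected loss; see Lemma~\ref{lem:loss}.

\section{Theoretical properties}\label{sec:3}

\subsection{Consistency}

We assume that the following hold for some constants $c_0,C_0>0$ and all large $n$.
\begin{itemize}
\item[(H1)] $X=\sum_{j\ge1}\mu_j^{1/2}Z_j\phi_j$, where $(\phi_j)$ is an orthonormal basis, $\mu_j>0$ and $\sum_j\mu_j<\infty$. The $Z_j$ are independent with mean zero, variance one and $|Z_j|\le C_0$.
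\item[(H2)] $K_n\le n^{1-c_0}$, and there are deterministic $\tb\in\Theta_n$ with
\[
B_n:=\pi^2(\tb,\beta_0)+\lambda_n\J(\tb)\le C_0n^{-c_0}.
\]
\item[(H3)] Let $p_1,\dots,p_{K_n}$ be the eigenvalues of $\lambda_n\J$ relative to the form $\E\langle X,\cdot\rangle^2$ on $\Theta_n$, and put $D_n(s)=\sum_j(s+p_j)^{-1}$. Then $D_n(1)\ge n^{c_0}$, and $D_n(rs)\le C_0r^{-c_0}D_n(s)$ for all $r,s\ge1$.
\end{itemize}

Under (H1), $\|X\|$ is bounded and the Paley--Zygmund inequality keeps $\Pb(\langle X,\beta\rangle=0)$ away from one for $\beta\ne0$. Hence the design condition (A5) of \citet{Kal} holds. Our lower bounds apply to every design satisfying (H1), whatever the decay of the $\mu_j$. The quantity $B_n$ in (H2) collects the approximation and penalty biases. Since $\pi(\beta,\beta_0)\le C\|\beta-\beta_0\|$, it can be taken no larger than a constant times the two bias terms of that paper.

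Assumption (H3) concerns the effective dimensions
\[
d_n=\sum_j\frac m{m+p_j},\qquad d_n'=\sum_j\Big(\frac m{m+p_j}\Big)^2,
\]
and implies $d_n'\asymp d_n\asymp D_n(1)$. Suppose that $K_n$ grows polynomially. Without a penalty, (H3) then holds for any type of subspace, and $d_n=d_n'=K_n$. It also holds if $p_j\asymp\lambda_nj^q$ with $q>1$ and $\lambda_n$ decays polynomially, because then $D_n(s)\asymp s^{-1}\min\{K_n,(s/\lambda_n)^{1/q}\}$ for $s\ge1$.

\begin{theorem}\label{thm:1}
Assume \eqref{eq:model} and (H1)--(H3). The minimum in \eqref{eq:est} is attained with probability tending to one, and the following hold.
\begin{itemize}
\item[(i)] If $\kappa<a$, then $\pi(\hb,\beta_0)\to0$ in probability.
\item[(ii)] If $\kappa=a$, then $\Pb\{\pi(\hb,\beta_0)>\delta\}\to1$ for some $\delta>0$.
\item[(iii)] If $\kappa>a$, then $\pi(\hb,\beta_0)\to\infty$ in probability.
\end{itemize}
\end{theorem}

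Parts (ii) and (iii) also rule out consistency in $\mathcal L^2([0,1])$, and therefore in the uniform and stronger norms considered by \citet{Kal}. They apply even when $\beta_0=0$.

\subsection{Rates of convergence}

Define
\[
t_n=\frac1\kappa\log\frac n{d_n},\qquad \tau_n=\frac{mnt_n^2}{d_n},\qquad \Lambda_n=\frac{t_n^2d_n'}{d_n^2},\qquad N_n=\#\{i:W_i>\tau_n\}.
\]
Thus $N_n$ is the number of responses below $(\psi_*/\tau_n)^{1/\kappa}$. It is binomial, with $\E N_n\sim c_Wn\tau_n^{-\alpha}$. Our main result says that this count determines the prediction error, up to the usual variance and bias.

\begin{theorem}\label{thm:2}
Assume \eqref{eq:model}, (H1)--(H3) and $\kappa<a$. For every $\eta>0$,
\[
\big|\pi^2(\hb,\beta_0)-\Lambda_nN_n\big|\le\eta\Lambda_nN_n+\OP\Big(\frac{d_n}n+B_n\Big).
\]
\end{theorem}

Informally, collecting the reward $W_i$ requires lowering the $i$th linear predictor by about $t_n$. The cheapest way to do so raises the penalized loss of the remaining sample by about $\tau_n$ and adds $\Lambda_n$ to the prediction error. It therefore pays when $W_i>\tau_n$. The proof shows that these effects add up and that no other way of fitting the data is more profitable to first order.

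\begin{corollary}\label{cor:1}
Assume \eqref{eq:model}, (H1)--(H3) and $\kappa<a$.
\begin{itemize}
\item[(i)] If $d_n\asymp n^\gamma$ and $\kappa\le a\max\{1/2,1-\gamma\}$, then $\pi^2(\hb,\beta_0)=\OP(d_n/n+B_n)$.
\item[(ii)] If $d_n\asymp n^\gamma$, $\kappa>a\max\{1/2,1-\gamma\}$ and $B_n=O(d_n/n+1/d_n)$, then
\[
\pi^2(\hb,\beta_0)=\{1+\oP(1)\}\,\frac{c_W}{m^{a/\kappa}}\,\frac{d_n'}{d_n}\Big\{\frac{\kappa^2d_n}{n\log^2(n/d_n)}\Big\}^{a/\kappa-1}.
\]
\item[(iii)] If $\kappa>a/2$, $B_n=O(1/d_n)$ and $\E N_n\to\nu\in(0,\infty)$, then $\pi^2(\hb,\beta_0)/\Lambda_n$ converges in distribution to a Poisson variable with mean $\nu$.
\end{itemize}
\end{corollary}

Part (i) extends the bound of \citet[Theorem 2]{Kal} to the present model, without the logarithm and with $d_n$ in place of $K_n$. Part (ii) shows that the extension goes no further. For instance, with $\beta_0=0$ and $\lambda_n=0$ both biases vanish, yet the error exceeds $K_n\log n/n$ by a power of $n$. When $a/2<\kappa<a$ and $B_n=O(d_n/n)$, the exponent of the rate is discontinuous in $\gamma$: it drops from $\kappa/a$ to $1-\kappa/a$ as $\gamma$ crosses $1-\kappa/a$. Part (iii) describes the transition, which takes place at $d_n\asymp n^{1-\kappa/a}\log^2n$.

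For an example, take $\mu_j=j^{-2}$, $\phi_j(t)=\sqrt2\sin\{(j-1/2)\pi t\}$ and $\J(\beta)=\|\beta''\|^2$. These are the eigenvalues, eigenfunctions and penalty in the simulations of \citet{Kal}, here with bounded scores and no truncation. Suppose that $\sum_jj^4\langle\beta_0,\phi_j\rangle^2<\infty$. Let $\Theta_n$ be spanned by $\phi_1,\dots,\phi_{K_n}$, with $n^{1/7}\le K_n\le n^{1-c_0}$, and let $\lambda_n\asymp n^{-6/7}$. Then $p_j\asymp\lambda_nj^6$, $d_n\asymp n^{1/7}$ and $B_n=O(n^{-6/7})$. For exponential responses the squared error is $\OP(n^{-6/7})$ if $\kappa\le6/7$. It is of larger order than $n^{-1/7}$ if $6/7<\kappa<1$, and it does not tend to zero if $\kappa\ge1$.

One might try to avoid the problem by reducing the dimension. For unpenalized estimators, the next result gives the cost of doing so.

\begin{corollary}\label{cor:2}
Assume \eqref{eq:model}, (H1) and $\kappa<a$. Let $\lambda_n=0$, let $\Theta_n$ be spanned by $\phi_1,\dots,\phi_{K_n}$ with $K_n\asymp n^\gamma$, and suppose that $\sum_{j>K}\mu_j\langle\beta_0,\phi_j\rangle^2\asymp K^{-2r}$ for some $r\ge1/2$. The choice $\gamma=\min\{1/(2r+1),1-\kappa/a\}$ gives $\pi^2(\hb,\beta_0)=\OP(n^{-2r\gamma})$. If $\kappa>2ra/(2r+1)$, then for every $\gamma\in(0,1)$ there is a $c>0$ with
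\[
\Pb\{\pi^2(\hb,\beta_0)\ge cn^{-2r(1-\kappa/a)}\}\to1.
\]
Hence some $\gamma\in(0,1)$ yields the rate $n^{-2r/(2r+1)}$ if and only if $\kappa\le2ra/(2r+1)$.
\end{corollary}

\section{Practical implications}\label{sec:4}

The tuning scheme of \citet{Kal} starts from a pilot estimator with $\kappa=2$. By Theorem~\ref{thm:1}, the estimator \eqref{eq:est} with this value is inconsistent under (H1)--(H3) for all shapes $1\le a\le2$. A simple remedy is to form the divergence between the densities of $\log Y$. Up to an additive constant, the loss becomes
\[
\bar l(y,\eta)=-(1+1/\kappa)\{ye^{-\eta}g(ye^{-\eta})\}^\kappa,
\]
which is bounded. The logarithmic scale is also advocated by \citet{Martin} for parametric exponential regression. In the functional model it changes the rate of convergence.

\begin{theorem}\label{thm:3}
Assume \eqref{eq:model} and (H1)--(H3), and replace $l$ by $\bar l$ in \eqref{eq:est}. For every $\kappa>0$, a minimizer $\bar\beta_n$ exists with probability tending to one, and $\pi^2(\bar\beta_n,\beta_0)=\OP(d_n/n+B_n)$.
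\end{theorem}

\section{Concluding remarks}\label{sec:5}

The tuning parameter of the DPD is usually seen as exchanging a constant factor of efficiency for robustness. In functional gamma regression it can also determine the rate of convergence, and whether the estimator converges at all.

Our results concern global minimizers, which is how the estimators are defined. They do not exclude well-behaved local minimizers, and an iterative algorithm may stop at one. We have not treated an intercept, an unknown shape, shapes below one or data-driven penalty parameters. The conclusions do hold simultaneously over any fixed finite grid of values of $\kappa$.

\section{Appendix: Proofs of the theoretical results}

We mostly omit the index $n$ and write ``w.h.p.'' for ``with probability tending to one''. The constants $c,C>0$ may change from line to line and depend only on the model, $\kappa$, $c_0$ and $C_0$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix.

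Choose a basis $\theta_1,\dots,\theta_K$ of $\Theta_n$ that is orthonormal for $\E\langle X,\cdot\rangle^2$ and in which $\lambda\J$ has matrix $P=\mathrm{diag}(p_j)$. Identify $\beta=\tb+\sum_jb_j\theta_j$ with $b\in\mathbb R^K$, and $\hb$ with $\widehat b$. Put
\[
z_i=(\langle X_i,\theta_j\rangle)_{j\le K},\quad \rho_i=\langle X_i,\tb-\beta_0\rangle,\quad u_i(b)=z_i^\top b+\rho_i,\quad w_i=e^{-\kappa\langle X_i,\beta_0\rangle}.
\]
Then $c\le w_i\le C$, $\E z_iz_i^\top=I$ and $l(Y_i,\langle X_i,\beta\rangle)=w_il(\xi_i,u_i(b))$. By the triangle inequality,
\begin{equation}\label{eq:tri}
\big|\pi(\beta,\beta_0)-|b|\big|\le B^{1/2},\qquad \big|\{\lambda\J(\beta)\}^{1/2}-(b^\top Pb)^{1/2}\big|\le B^{1/2}.
\end{equation}
By (H1) and Hoeffding's lemma, every $U=\langle X,f\rangle$ satisfies
\begin{equation}\label{eq:subg}
\E e^U\le\exp(C\,\E U^2).
\end{equation}
In particular $\E U^4\le C(\E U^2)^2$. By \eqref{eq:subg}, (H2) and a union bound, w.h.p.
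\begin{equation}\label{eq:good}
|\rho_i|\le1/2\quad\text{and}\quad n^{-2}\le\xi_i\le n^2\qquad\text{for all }i\le n.
\end{equation}

We use three standard inequalities.
\begin{itemize}
\item[(T1)] If $V$ has independent, centred, uniformly sub-Gaussian coordinates of variance one and $G$ is symmetric, then $\Pb\{|V^\top GV-\Tr G|>C(\|G\|_F\sqrt x+\|G\|x)\}\le2e^{-x}$ for $x>0$. This is the Hanson--Wright inequality \citep{RV}. By truncation it applies to infinite sequences $V$ when $G$ has finite rank.
\item[(T2)] If $(f_i,z_i)$ are i.i.d., each $f_i$ is $1$-Lipschitz with $f_i(0)=0$, and the $\varepsilon_i$ are independent random signs, then for every bounded set $\mathcal T$,
\[
\E\sup_{b\in\mathcal T}\Big|\sum_i\{f_i(z_i^\top b)-\E f_i(z_i^\top b)\}\Big|\le4\,\E\sup_{b\in\mathcal T}\Big|\sum_i\varepsilon_iz_i^\top b\Big|.
\]
This is symmetrization followed by \citet[Theorem 4.12]{LT}.
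\item[(T3)] If $(F_i,V_i)\in[-1,1]\times\mathbb R^{K+1}$ are i.i.d., then the expected supremum over half-spaces $H$ of $|n^{-1}\sum_iF_i\one\{V_i\in H\}-\E F_1\one\{V_1\in H\}|$ is at most $C\sqrt{K/n}$ \citep[Theorems 2.6.7 and 2.14.1]{VW}.
\end{itemize}

\begin{lemma}[The loss]\label{lem:loss}
Let $R(u)=\E\{l(\xi,u)-l(\xi,0)\}$.
\begin{itemize}
\item[(a)] $|l(x,u)|+|\partial_ul(x,u)|\le Ce^{-\kappa u}$ for all $x>0$ and $u\in\mathbb R$.
\item[(b)] The map $u\mapsto l(x,u)$ is decreasing on $(-\infty,\log x]$ and tends to $\infty$ as $u\to-\infty$.
\item[(c)] $R(u)\ge c\min(u^2,1)$ and $|R(u\vee(-1))-m_0u^2|\le C|u|^3$ for all $u$.
\item[(d)] $\Pb(W_1>h)\sim c_Wh^{-\alpha}$ as $h\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
As $a\ge1$, both $g^\kappa(v)$ and $v(g^\kappa)'(v)=\kappa(a-1-av)g^\kappa(v)$ are bounded, which gives (a). The function $vg(v)$ decreases on $[1,\infty)$, so $\psi$ decreases there to $-\infty$, and (b) follows from \eqref{eq:psi}. A gamma integral gives
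\[
\frac{R(u)}A=e^{-\kappa u}+\frac1\kappa-\Big(1+\frac1\kappa\Big)e^{-a\kappa u}\Big(\frac{1+\kappa}{1+\kappa e^{-u}}\Big)^{a+a\kappa-\kappa}.
\]
Thus $R$ is smooth, with $R(0)=R'(0)=0$, $R''(0)=2m_0$, $R(\infty)=A/\kappa$ and $R(-\infty)=\infty$. Moreover $R(u)>0$ for $u\neq0$, since it is the DPD between $f_0$ and $f_u$. This proves (c). Part (d) follows from $\Pb(\xi<x)\sim a^ax^a/\Gamma(a+1)$ as $x\to0$ and the boundedness of $\langle X,\beta_0\rangle$.
\end{proof}

For $S\subset\{1,\dots,n\}$, let $\mathbf Z_S$ be the matrix with rows $z_i^\top$, $i\in S$. Put $L_k=\log(en/k)$.

\begin{lemma}[Near orthogonality]\label{lem:gram}
Let $Q$ be a deterministic positive definite matrix with $\|Q\|\le C$. With probability at least $1-n^{-2}$, for all $k\ge1$, all $S$ of size $k$ and all $b$,
\begin{gather}
\|\mathbf Z_SQ\mathbf Z_S^\top-(\Tr Q)I\|\le C\{(kL_k\Tr Q)^{1/2}+kL_k\},\label{eq:gram}\\
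\sum_{i\in S}(z_i^\top b)^2\le\|\mathbf Z_SQ\mathbf Z_S^\top\|\,b^\top Q^{-1}b\le C(\Tr Q+kL_k)\,b^\top Q^{-1}b.\label{eq:sparse}
\end{gather}
\end{lemma}

\begin{proof}
We have $z_i=O(Z_{ij})_{j\ge1}$, where the $Z_{ij}$ are the scores of $X_i$ and the $K\times\infty$ matrix $O$ has orthonormal rows. For a unit vector $v\in\mathbb R^S$, $\mathbf Z_S^\top v=OV$ with $V_j=\sum_{i\in S}v_iZ_{ij}$. The $V_j$ satisfy the conditions of (T1). Apply it with $G=O^\top QO$, for which $\Tr G=\Tr Q$ and $\|G\|_F^2\le C\Tr Q$, and with $x=7kL_k$.

The norm of a symmetric $k\times k$ matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere, and there is such a net with at most $9^k$ points. There are at most $e^{kL_k}$ sets of size $k$. Since $kL_k\ge\log(en)$, \eqref{eq:gram} fails with probability at most $\sum_k2\cdot9^ke^{-6kL_k}\le2n(en)^{-3}\le n^{-2}$. Finally, \eqref{eq:sparse} follows from $\mathbf Z_Sb=(\mathbf Z_SQ^{1/2})Q^{-1/2}b$.
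\end{proof}

Define $M=m_0\E(w_1z_1z_1^\top)+P$ and $M_s=M+sI$.

\begin{lemma}[Effective dimension]\label{lem:dim}
We have $d'\asymp d=mD(m)\asymp D(1)$ and $t\asymp\log n$. There is an $s_0>0$ such that, for $|s|\le s_0$,
\[
M_s\succeq cI,\qquad \Tr M_s^{-1}=\{1+o(1)\}D(m+s),\qquad \Big|\frac{D(m)}{D(m+s)}-1-\frac{sd'}{md}\Big|\le Cs^2.
\]
\end{lemma}

\begin{proof}
Clearly $D(rm)\asymp D(r)$ uniformly in $r>0$, and $d'\le d\le K$. Hence $t\asymp\log n$. By (H3) there is a fixed $r$ with $D(rm)\le D(m)/2$. Then $D(m)/2\le D(m)-D(rm)\le(r-1)d'/m$, so $d'\ge cd$. The bound $M_s\succeq cI$ follows from $w_1\ge c$. The last assertion follows by expanding each $(m+s+p_j)^{-1}$ in $s$.

For the trace, write $M_s=M_s'+\Delta$, where $M_s'=(m+s)I+P$ and $\Delta=m_0\E\{(w_1-\E w_1)z_1z_1^\top\}$. By (T1), $\mathrm{Var}(z_1^\top\Delta z_1)\le C\|\Delta\|_F^2$. Therefore
\[
\|\Delta\|_F^2=m_0\,\mathrm{Cov}(w_1,z_1^\top\Delta z_1)\le C\|\Delta\|_F,
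\]
and $\|\Delta\|_F\le C$. It follows that
\[
|\Tr M_s^{-1}-D(m+s)|=|\Tr\{M_s^{-1}\Delta(M_s')^{-1}\}|\le C\|(M_s')^{-1}\|_F\le C\sqrt d=o(d).\qedhere
\]
\end{proof}

\begin{lemma}[Fitting the smallest responses]\label{lem:fit}
Let $Q$ be as in Lemma~\ref{lem:gram}, and let $h\to\infty$ be deterministic with $nh^{-\alpha}\log n=o(\Tr Q)$. Put $S=\{i:W_i>h\}$ and $x_i=\log(\xi_i/v_*)-\rho_i$. There is a vector $b^\circ$, depending only on $S$ and the observations in $S$, such that w.h.p.
\[
w_il(\xi_i,u_i(b^\circ))=-W_i\quad(i\in S),\qquad b^{\circ\top}Q^{-1}b^\circ\le\frac{1+\oP(1)}{\Tr Q}\sum_{i\in S}x_i^2.
\]
Given $S$ and the observations in $S$, the others are i.i.d., and for large $n$ their law is at most twice the law of $(X,Y)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:loss}(d), $|S|\log n=\oP(\Tr Q)$. By \eqref{eq:gram}, the eigenvalues of $\mathbf Z_SQ\mathbf Z_S^\top$ are then $\{1+\oP(1)\}\Tr Q$, uniformly. Take
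\[
b^\circ=Q\mathbf Z_S^\top(\mathbf Z_SQ\mathbf Z_S^\top)^{-1}(x_i)_{i\in S},
\]
with $b^\circ=0$ if $S$ is empty or the inverse does not exist. This gives the bound on $b^{\circ\top}Q^{-1}b^\circ$. It also gives $u_i(b^\circ)=\log(\xi_i/v_*)$ for $i\in S$, so \eqref{eq:psi} yields the value of the loss. The conditional law of each remaining observation is that of $(X_1,Y_1)$ given $W_1\le h$, and $\Pb(W_1\le h)\to1$.
\end{proof}

The vector $\widehat b$ minimizes
\[
F(b)=\frac1n\sum_{i=1}^nw_i\{l(\xi_i,u_i(b))-l(\xi_i,0)\}+\lambda\J(\beta).
\]
For $T\ge1$, let $F_T$ be the same expression with $u_i(b)$ replaced by $u_i(b)\vee(-T)$. Put $\mathcal E=\{b:b^\top Mb\le\log^{-2}n\}$.

\begin{lemma}[The clipped criterion]\label{lem:quad}
For each $\epsilon>0$ there are random variables $0\le\zeta=\OP(d/n+B)$ such that, for large $n$,
\[
|F_1(b)-b^\top Mb|\le\epsilon\,b^\top Mb+\zeta\qquad\text{for all }b\in\mathcal E.
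\]
\end{lemma}

\begin{proof}
Write $r^2=b^\top Mb$. Lemma~\ref{lem:loss}(c), \eqref{eq:tri} and \eqref{eq:subg} give
\[
|\E F_1(b)-r^2|\le C(r^3+rB^{1/2}+B),
\]
which is at most $\epsilon r^2/2+C_\epsilon B$ on $\mathcal E$ for large $n$.

Let $\mathbb G=F_1-\E F_1$. By Lemma~\ref{lem:loss}(a), the clipped loss is $C$-Lipschitz in $u$. Hence $\E\mathbb G(0)^2\le CB/n$, so that $\mathbb G(0)=\OP(B+1/n)$. Put $r_k=2^k(d/n)^{1/2}$ and
\[
V_k=\sup_{b^\top Mb\le r_k^2}|\mathbb G(b)-\mathbb G(0)|,\qquad V=\sum_{k\ge0}r_k^{-3/2}V_k.
\]
By (T2) and Lemma~\ref{lem:dim}, $\E V_k\le Cr_k(\Tr M^{-1}/n)^{1/2}\le Cr_kr_0$. Thus $\E V\le Cr_0^{1/2}$ and $V^4=\OP(d/n)$. For every $b$, Young's inequality gives
\[
|\mathbb G(b)-\mathbb G(0)|\le V\{2(r\vee r_0)\}^{3/2}\le\frac\epsilon2(r^2+r_0^2)+C_\epsilon V^4.
\]
Adding the bounds proves the lemma.
\end{proof}

\begin{lemma}[Existence and localization]\label{lem:loc}
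W.h.p.\ $F$ attains its minimum. If $\kappa<a$, then $\widehat b\in\mathcal E$ w.h.p.
\end{lemma}

\begin{proof}
For $|b|=1$, the variable $z_1^\top b$ has mean zero, variance one and bounded fourth moment, so $\Pb(z_1^\top b<0)\ge c$. By (T3), w.h.p.\ $\min_iz_i^\top b<0$ for every unit vector $b$. By compactness, $\min_iz_i^\top b\to-\infty$ as $|b|\to\infty$. The $i$th loss is at least $-W_i$, so Lemma~\ref{lem:loss}(b) shows that the continuous function $F$ is coercive.

Now let $\kappa<a$ and $u<-T$. If $\xi\ge e^{-T}$, then $l(\xi,u)\ge l(\xi,-T)$ by Lemma~\ref{lem:loss}(b). Otherwise $l(\xi,u)-l(\xi,-T)\ge-\psi_*\xi^{-\kappa}-Ce^{\kappa T}\ge-C\xi^{-\kappa}$. Hence
\begin{equation}\label{eq:clip}
\E\sup_b\{F_T(b)-F(b)\}_+\le C\,\E\,\xi^{-\kappa}\one\{\xi<e^{-T}\}\le Ce^{-(a-\kappa)T}.
\end{equation}
Next,
\[
l(\xi,u\vee(-T))=-\int_{-T}^\infty\partial_vl(\xi,v)\,\one\{u<v\}\,dv.
\]
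Apply (T3) with $V_i=(z_i,\rho_i)$ for each $v$, and integrate using Lemma~\ref{lem:loss}(a). As the terms $w_il(\xi_i,0)$ are bounded, this yields
\begin{equation}\label{eq:vc}
\E\sup_b|F_T(b)-\E F_T(b)|\le Ce^{\kappa T}\sqrt{K/n}.
\end{equation}
Lemma~\ref{lem:loss}(c) and the Paley--Zygmund inequality give
\begin{equation}\label{eq:pz}
\E F_T(b)\ge c\min\{\pi^2(\beta,\beta_0),1\}+\lambda\J(\beta).
\end{equation}
Finally, $F(\widehat b)\le F(0)$, and $\E|F(0)|\le CB^{1/2}$ by Lemma~\ref{lem:loss}(a) and \eqref{eq:subg}. Take $e^{\kappa T}=(n/K)^{1/4}$. Then \eqref{eq:clip}--\eqref{eq:pz} and (H2) show that $\pi^2(\hb,\beta_0)+\lambda\J(\hb)=\OP(n^{-c})$. By \eqref{eq:tri}, $\widehat b^\top M\widehat b=\OP(n^{-c})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Existence and part (i) follow from Lemma~\ref{lem:loc} and \eqref{eq:tri}. Suppose that $\alpha\le1$. We work on the event \eqref{eq:good} with the uncentred criterion
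\[
\mathcal L(b)=\sum_iw_il(\xi_i,u_i(b))+n\lambda\J(\beta).
\]
We shall exhibit a vector that beats every possible minimizer in the ball $|b|\le\delta$. The argument involves constants $\delta>0$, $\ell\ge1$, $r\ge1$ and $q\in\{2,4,8,\dots\}$, to be chosen at the end. The constants $c,C$ do not depend on them.

\emph{Step 1: the scale.} We choose $\sigma=\sigma_n\ge1$ and $h=h_n$ with
\begin{equation}\label{eq:scale}
h=\frac{n\log^2n}{D(\sigma)},\qquad h^{1-\alpha}=\ell\sigma.
\end{equation}
If $\alpha=1$, take $\ell=\sigma=1$. If $\alpha<1$, define $h$ as a function of $\sigma$ by the first equation and note that $D(1)\le\sigma D(\sigma)\le K$. For large $n$, the ratio $h^{1-\alpha}/\sigma$ exceeds $\ell$ at $\sigma=1$ and tends to zero as $\sigma\to\infty$, so a solution exists. In both cases $h\ge n/K\to\infty$ and
\begin{equation}\label{eq:count}
nh^{-\alpha}=\frac{\ell\sigma D(\sigma)}{\log^2n}\to\infty.
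\end{equation}
If $\alpha<1$, then also $\sigma\to\infty$.

\emph{Step 2: a competitor.} By \eqref{eq:count}, Lemma~\ref{lem:fit} applies to $Q=(I+P/\sigma)^{-1}$, whose trace is $\sigma D(\sigma)$. W.h.p.\ $|S|\le Cnh^{-\alpha}$, and $|x_i|\le C\log n$ by \eqref{eq:good}. Therefore, w.h.p.,
\[
|b^\circ|^2+b^{\circ\top}Pb^\circ/\sigma\le C\ell.
\]
For $i\notin S$, the loss at $b^\circ$ is at most $Ce^{-\kappa z_i^\top b^\circ}$. By Lemma~\ref{lem:fit} and \eqref{eq:subg}, these bounds are conditionally independent, with first two moments at most $Ce^{C\ell}$. Chebyshev's inequality and \eqref{eq:tri} give, w.h.p.,
\begin{equation}\label{eq:comp}
\mathcal L(b^\circ)\le-\sum_{i:W_i>h}W_i+Cn(\ell\sigma+e^{C\ell}).
\end{equation}

\emph{Step 3: the criterion on the ball.} By \eqref{eq:tri}, $\lambda\J(\beta)\ge b^\top Pb/2-B$. Since $\mathcal L(\widehat b)\le\mathcal L(0)\le Cn$ and $\sum_iW_i\le Cn^{1+2\kappa}$, we have $\widehat b^\top P\widehat b\le Cn^{2\kappa}$. It therefore suffices to consider $b$ with $|b|\le\delta$ and $b^\top Pb\le2^n\delta^2$. All bounds in this step hold w.h.p., uniformly over such $b$.

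Let $S(b)=\{i:|z_i^\top b|>(c_0/\kappa)\log n\}$. By \eqref{eq:sparse} with $Q=I$, for $k>K$ the $k$th largest of the numbers $\kappa|z_i^\top b|$ is at most $C\delta L_k^{1/2}\le L_k/2+C\delta^2$. Treating the $K$ largest separately, we obtain
\begin{equation}\label{eq:bulk}
\sum_{i\notin S(b)}e^{\kappa|z_i^\top b|}\le Kn^{c_0}+e^{C\delta^2}\sum_{k\le n}(en/k)^{1/2}\le Cne^{C\delta^2}.
\end{equation}

To bound $|S(b)|$, apply Lemma~\ref{lem:gram} simultaneously to the matrices $Q=(I+P/s)^{-1}$ with $s=2^jr\sigma$, $0\le j\le n$. Take the smallest such $s$ with $b^\top Pb\le s\delta^2$. Then $b^\top Q^{-1}b\le2\delta^2$, and \eqref{eq:sparse} gives
\[
|S(b)|\log^2n\le C\delta^2\{sD(s)+|S(b)|\log n\}.
\]
For large $n$ the last term can be absorbed on the left. Moreover $s\delta^2\le\delta^2r\sigma+2b^\top Pb$ and $D(s)\le D(r\sigma)\le C_0r^{-c_0}D(\sigma)$. By \eqref{eq:scale},
\[
qh|S(b)|\le Cqr^{-c_0}n(\delta^2r\sigma+b^\top Pb).
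\]
Choose $r=r(q)$ so that $Cqr^{-c_0}\le1/2$. For $i\in S(b)$, the loss is at least $-W_i\ge-qh-W_i\one\{W_i>qh\}$. For $i\notin S(b)$, use Lemma~\ref{lem:loss}(a) and \eqref{eq:bulk}. The penalty cancels the term in $b^\top Pb$, and we are left with
\begin{equation}\label{eq:ball}
\mathcal L(b)\ge-\sum_{i:W_i>qh}W_i-n\delta^2r\sigma-Cne^{C\delta^2}.
\end{equation}

\emph{Step 4: comparison.} By Lemma~\ref{lem:loss}(d) and \eqref{eq:count}, w.h.p.\ each interval $(2^jh,2^{j+1}h]$, $0\le j<\log_2q$, contains at least $cn(2^jh)^{-\alpha}$ of the $W_i$. As $\alpha\le1$,
\[
\sum_{i:h<W_i\le qh}W_i\ge cnh^{1-\alpha}\log q=cn\ell\sigma\log q.
\]
Subtracting \eqref{eq:comp} from \eqref{eq:ball} gives
\[
n^{-1}\{\mathcal L(b)-\mathcal L(b^\circ)\}\ge\ell\sigma(c\log q-C)-\delta^2r\sigma-Ce^{C\ell}-Ce^{C\delta^2}.
\]
If $\alpha=1$, then $\ell=\sigma=1$. With $\delta^2=1/r(q)$, the right side is positive once $q$ is large enough. If $\alpha<1$, let $\delta\ge1$ be arbitrary, choose $q$ with $c\log q-C\ge2$, and set $\ell=\delta^2r(q)$. The right side is then at least $\ell\sigma-O(1)$, which tends to infinity. In either case $|\widehat b|>\delta$ w.h.p., and \eqref{eq:tri} gives (ii) and (iii).
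\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
We bound the minimum of $F$ from above, and bound $F$ plus a small multiple of $|b|^2$ from below. Taking that multiple with either sign identifies $|\widehat b|^2$. This is the familiar device of recovering a minimizer's norm from the derivative of a perturbed optimal value.

Fix a small $\sigma>0$, let $s\in\{-\sigma,\sigma\}$ and $\epsilon=\sigma^2$, and take $\zeta$ from Lemma~\ref{lem:quad}. For $v>0$ put
\[
\Phi(v)=\sum_i(W_i-v\tau)_+,\qquad N(v)=\#\{i:W_i>v\tau\},
\]
so that $N=N(1)$. We have $nF(b)=nF_1(b)-\sum_iG_i(b)$, where
\[
G_i(b)=w_i\{l(\xi_i,-1)-l(\xi_i,u_i(b))\}\one\{u_i(b)<-1\}.
\]
On the event \eqref{eq:good}, $G_i(b)$ vanishes outside $S(b):=\{i:|z_i^\top b|>1/2\}$, and
\begin{equation}\label{eq:gain}
G_i(b)\le\min\{W_i+C,\;Ce^{\kappa|z_i^\top b|}\}.
\end{equation}

\emph{Step 1: one observation.} For large $n$, all $v\in[1/2,2]$, all $W>0$ and all $|x|>1/2$,
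\begin{equation}\label{eq:scalar}
\min\{W+C,Ce^{\kappa|x|}\}-v\tau x^2/t^2\le\{W-(1-\epsilon)v\tau\}_+.
\end{equation}
Indeed, if $|x|\le(1-\epsilon/3)t$, the left side is at most $C(n/d)^{1-\epsilon/3}-mn/(8d)<0$. Otherwise it is at most $W+C-(1-2\epsilon/3)v\tau$, and $\tau\to\infty$.

\emph{Step 2: the lower bound.} By Lemma~\ref{lem:dim}, Lemma~\ref{lem:gram} applies to $Q=M^{-1}$ and $Q=M_s^{-1}$. W.h.p., for all $b\in\mathcal E$, \eqref{eq:sparse} gives
\[
|S(b)|/4\le C\{d+|S(b)|\log n\}\log^{-2}n.
\]
Hence $|S(b)|\le Cd/\log^2n$, and $|S(b)|\log n=o(d)$. Now \eqref{eq:gram}, the first inequality in \eqref{eq:sparse} and Lemma~\ref{lem:dim} give, uniformly on $\mathcal E$,
\[
\sum_{i\in S(b)}(z_i^\top b)^2\le\{1+o(1)\}D(m+s)\,b^\top M_sb.
\]
Put $v_s=D(m)/D(m+s)$. Since $\tau/t^2=n/D(m)$, for large $n$
\[
(1-\epsilon)n\,b^\top M_sb\ge(1-2\epsilon)v_s\frac\tau{t^2}\sum_{i\in S(b)}(z_i^\top b)^2.
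\]
Combine this with Lemma~\ref{lem:quad}, \eqref{eq:gain} and \eqref{eq:scalar} for $v=(1-2\epsilon)v_s$. With $\vartheta=(1-3\epsilon)v_s$, we obtain, w.h.p.,
\begin{equation}\label{eq:lower}
nF(b)+(1-\epsilon)sn|b|^2\ge-\Phi(\vartheta)-n\zeta\qquad\text{for all }b\in\mathcal E.
\end{equation}

\emph{Step 3: the upper bound.} As $n\tau^{-\alpha}\le n/\tau\le Cd/\log^2n$, Lemma~\ref{lem:fit} applies with $h=\tau$ and $Q=M^{-1}$. Here $|S|=N$, and on \eqref{eq:good}
\[
|x_i|\le t+C\log t+\kappa^{-1}\log(W_i/\tau)\qquad(i\in S).
\]
By Lemma~\ref{lem:loss}(d), $\E\{\log^2(W_1/\tau)\mid W_1>\tau\}\le C$. Markov's inequality given $S$, followed by Minkowski's inequality, shows that $\sum_{i\in S}x_i^2\le\{1+\oP(1)\}Nt^2$. Hence
\[
n\,b^{\circ\top}Mb^\circ\le\{1+\oP(1)\}N\tau.
\]
Since $N\tau/n=\OP(\tau^{1-\alpha})$ and $\alpha>1$, it follows that $b^\circ\in\mathcal E$ w.h.p. On that event, Lemma~\ref{lem:fit} and \eqref{eq:subg} bound the conditional probability that $|z_i^\top b^\circ|>1/2$ for some $i\notin S$ by $4n\exp(-c\log^2n)$. Thus w.h.p.\ $G_i(b^\circ)=0$ for $i\notin S$. For $i\in S$ and large $n$ we have $u_i(b^\circ)<-1$ and $G_i(b^\circ)\ge W_i-C$. By Lemma~\ref{lem:quad}, w.h.p.,
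\begin{equation}\label{eq:upper}
nF(\widehat b)\le nF(b^\circ)\le(1+2\epsilon)N\tau-\sum_{i\in S}(W_i-C)+n\zeta\le-\Phi(1)+3\epsilon N\tau+n\zeta.
\end{equation}

\emph{Step 4: conclusion.} By Lemma~\ref{lem:loc} we may take $b=\widehat b$ in \eqref{eq:lower}. Convexity of $\Phi$ gives $\Phi(1)-\Phi(\vartheta)\ge(\vartheta-1)\tau N(\vartheta)$. Together with \eqref{eq:upper}, this yields
\begin{equation}\label{eq:key}
(1-\epsilon)sn|\widehat b|^2\ge(\vartheta-1)\tau N(\vartheta)-3\epsilon\tau N-2n\zeta.
\end{equation}
Put $\omega=d'/(md)$, so that $\omega\asymp1$ and $\omega\tau/n=\Lambda$. By Lemma~\ref{lem:dim}, $|\vartheta-1-\omega s|\le C\sigma^2$. In particular $|\vartheta-1|\le C_1\sigma$ for a constant $C_1$.

Let $N^*=N(1-C_1\sigma)$. Given $N^*$, the difference $N^*-N(1+C_1\sigma)$ is binomial. By Lemma~\ref{lem:loss}(d), its success probability is at most $C\sigma$ for large $n$. By Markov's inequality, the difference is at most $\sigma^{1/2}N^*$ with probability at least $1-C\sigma^{1/2}$. On that event $N^*\le2N$ and $|N(\vartheta)-N|\le2\sigma^{1/2}N$ for both signs of $s$. Then \eqref{eq:key} becomes
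\[
s\{(1-\sigma^2)|\widehat b|^2-\Lambda N\}\ge-C\sigma^{3/2}\Lambda N-2\zeta,\qquad s=\pm\sigma.
\]
Therefore, with probability at least $1-C\sigma^{1/2}-o(1)$,
\[
\big|(1-\sigma^2)|\widehat b|^2-\Lambda N\big|\le C\sigma^{1/2}\Lambda N+2\zeta/\sigma.
\]
By \eqref{eq:tri}, we also have $|\pi^2(\hb,\beta_0)-|\widehat b|^2|\le\sigma|\widehat b|^2+2B/\sigma$. Given $\eta>0$, for every small enough $\sigma$ we thus have
\[
|\pi^2(\hb,\beta_0)-\Lambda N|\le\eta\Lambda N+C(\zeta+B)/\sigma
\]
with probability at least $1-C\sigma^{1/2}-o(1)$. For each fixed $\sigma$, $\zeta=\OP(d/n+B)$. As $\sigma$ can be arbitrarily small, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
We have $\Lambda\asymp d^{-1}\log^2n$. By Lemma~\ref{lem:loss}(d),
\[
\E N\asymp n\Big(\frac d{n\log^2n}\Big)^\alpha,\qquad \Lambda\,\E N\sim\frac{c_W}{m^\alpha}\,\frac{d'}d\Big(\frac d{nt^2}\Big)^{\alpha-1}.
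\]
If $\alpha\ge2$, then $\Lambda N=\OP(d/n)$. If $\alpha(1-\gamma)\ge1$, then $\E N\to0$ and $N=0$ w.h.p. This proves (i).

In case (ii), $\E N\to\infty$, so $N/\E N\to1$ in probability and $1/d=o(\Lambda\E N)$. Since $\alpha<2$, also $d/n=o(\Lambda\E N)$. Theorem~\ref{thm:2} gives the claim.

In case (iii), $d\asymp n^{1-1/\alpha}\log^2n$ and $\alpha<2$, so $d/n+B=o(\Lambda)$. Hence $\pi^2(\hb,\beta_0)/\Lambda-N\to0$ in probability, and the binomial variable $N$ has the stated limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:2}]
Assumptions (H2) and (H3) hold with $d=K$ and $B\asymp K^{-2r}$. The upper bound is Corollary~\ref{cor:1}(i). Suppose that $\kappa>2ra/(2r+1)$, so that $\kappa>a/2$. If $\gamma\le1-\kappa/a$, the lower bound holds because $\pi^2(\beta,\beta_0)\ge cK^{-2r}$ on all of $\Theta_n$. If $\gamma>1-\kappa/a$, Corollary~\ref{cor:1}(ii) applies, and its exponent satisfies $(1-\gamma)(\alpha-1)<1-\kappa/a\le2r(1-\kappa/a)$.
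\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
We have $\bar l(Y_i,\langle X_i,\beta\rangle)=-\varphi(\log\xi_i-u_i(b))$, where $\varphi(v)=(1+1/\kappa)\{e^vg(e^v)\}^\kappa$. The function $\varphi$ vanishes at $\pm\infty$, and $\varphi'$ is bounded and integrable. A gamma integral shows that $\bar R(u)=\E\{\bar l(\xi,u)-\bar l(\xi,0)\}$ is a positive multiple of $1-e^{\chi(u)}$, where
\[
\chi(u)=-a\kappa u-a(1+\kappa)\log\frac{1+\kappa e^{-u}}{1+\kappa}.
\]
Here $\chi(0)=\chi'(0)=0$ and $\chi''<0$. Hence $\bar R(u)\ge c\min(u^2,1)$ and $|\bar R(u)-\bar mu^2|\le C|u|^3$ for some $\bar m>0$.

Let $\bar F$ be the analogue of $F$, with $\bar l$ in place of $l$ and $w_i=1$. Put $\bar M=\bar mI+P$, so that $\Tr\bar M^{-1}\asymp d$. From $\varphi(x)=\int\varphi'(v)\one\{v<x\}\,dv$ and (T3) with $V_i=(z_i,\log\xi_i-\rho_i)$, we get $\E\sup_b|\bar F-\E\bar F|\le C\sqrt{K/n}$. Moreover, $\E\bar F$ satisfies the lower bound \eqref{eq:pz} and $\E|\bar F(0)|\le CB^{1/2}$. Hence w.h.p.\ the set $\{\bar F\le\bar F(0)\}$ lies in $\{b^\top\bar Mb\le\log^{-2}n\}$, and a minimizer $\bar b$ exists there.

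The proof of Lemma~\ref{lem:quad} used only the Lipschitz property of the loss, the cubic bound on its mean, $M\succeq cI$ and $\Tr M^{-1}\le Cd$. It therefore applies to $\bar F$ and $\bar M$, without clipping. With $\epsilon=1/2$ it gives
\[
\tfrac12\bar b^\top\bar M\bar b-\zeta\le\bar F(\bar b)\le\bar F(0)\le\zeta,
\]
and \eqref{eq:tri} completes the proof.
\end{proof}

\end{document}
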